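# Decoupling in Bayes-Optimal Joint Channel-and-Data Estimation with Low-Precision ADCs: A Proof, and the Failure of the Replica SNRs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies Bayes-optimal joint channel-and-data (JCD) estimation in a quantized massive MIMO uplink whose numbers of antennas, users, pilots and data symbols grow proportionally. The replica analysis of Wen et al. predicts that the system decouples into scalar Gaussian channels, and it gives fixed-point equations for their signal-to-noise ratios (SNRs). We prove the decoupling for the whole posterior of any fixed set of channel and data entries. We assume i.i.d. Rayleigh fading, finite pilot constellations, and finite or Gaussian data, all invariant under a quarter turn. Every finite quantizer and every positive noise level is allowed. The result holds whenever the optimal error does not jump on adding a vanishing fraction of antennas and pilots, and hence for all but a vanishing fraction of system sizes. We also prove that, for long blocks, the fixed-point equations can overstate the SNRs by an arbitrarily large factor. The true SNRs are identified through the minimum mean square errors and bounded explicitly, but are not obtained in closed form.

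## I. Introduction

Low-precision analog-to-digital converters (ADCs) make large antenna arrays affordable, but they make the channel expensive to learn from pilots alone. JCD estimation lets the payload share that task. Wen, Wang, Jin, Wong and Ting [1] analyzed the Bayes-optimal JCD receiver in the large-system limit and reached two conclusions. The first is a *decoupling principle* [1, Prop. 2]: a channel entry, a data symbol and their estimates behave as they would in two scalar additive white Gaussian noise (AWGN) channels. The second is a set of fixed-point equations for the SNRs of these channels [1, Prop. 1]. Both rest on the replica method.

Decoupling originated in multiuser detection [2], [3]. When the mixing matrix is known, the replica formulas have been proved [4], [5], and Sáenz and Sur [6] have shown that posterior marginals in generalized linear models are Gaussian tilts of the prior. Replica formulas are also proved for matrix factorization at fixed or slowly growing rank [7], [8].

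JCD estimation is a factorization problem of *extensive* rank, where much less is known. The calculation in [1] follows that of Kabashima et al. [9]. Maillard et al. [10], building on the thesis of C. Schmidt, argued that this calculation neglects relevant correlations, and confirmed this for Gaussian factors in Gaussian noise without pilots. The mean-field theory for discrete factors in [11] is conjectural. Other recent results concern the product matrix, mostly under rotationally invariant priors [12]–[14]. We know of no earlier proof that the unknown factors decouple at extensive rank.

Our contributions, under the assumptions of Section II, are as follows.

- We prove the decoupling principle along every *regular* sequence of systems (Section IV-A), and deduce it for all but a vanishing fraction of sizes. The receiver has no artificial side information. The statement covers the joint posterior of any fixed number of entries, whereas [1] treats the posterior means of two.
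- We bound the true SNRs and disprove the fixed-point equations of [1]. For every admissible constellation and quantizer, there are long-block, low-SNR parameters at which the predicted channel error is arbitrarily close to 0 while the true error is arbitrarily close to 1.

*Notations*—The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the operator norm, and $\|\cdot\|_1$ the trace norm. We put $\langle A,B\rangle={\rm Re}\,{\rm tr}(A^HB)$ and ${\rm mmse}(F|D)=\mathbb E\|F-\mathbb E[F|D]\|^2$. Entropy is $\mathcal H$. Covariances and derivatives of complex vectors are taken in real coordinates. Constants $c,C>0$ do not depend on the system size.

## II. System Model

A base station with $N$ antennas serves $K$ users during $T_{\sf t}$ pilot slots and $T_{\sf d}$ data slots. It observes

$$\widetilde Y={\sf Q}(Y),\qquad Y=\frac{1}{\sqrt K}HX+W,\qquad X=[X_{\sf t}\ \ X_{\sf d}].\tag{1}$$

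All entries of $H$, $X$ and $W$ are independent. We assume the following throughout.

- $H_{nk}\sim\mathcal N_{\mathbb C}(0,1)$ and $W_{nt}\sim\mathcal N_{\mathbb C}(0,\sigma^2)$, with $\sigma>0$.
- ${\sf Q}$ reports the bins of the real and imaginary parts, for a fixed finite nonempty set of thresholds.
- The pilots have a fixed finitely supported law of power $\sigma_{\sf t}^2>0$. The data have a fixed law of unit power, either finitely supported or $\mathcal N_{\mathbb C}(0,1)$. Both laws are invariant under multiplication by ${\sf j}=\sqrt{-1}$, as QPSK and square QAM are.
- $K\to\infty$, and $N/K$, $T_{\sf t}/K$, $T_{\sf d}/K$ tend to $\alpha,\beta_{\sf t},\beta_{\sf d}\in(0,\infty)$.

## III. Bayes-Optimal JCD Estimation

### A. The Estimator

The receiver knows ${\sf D}=(X_{\sf t},\widetilde Y)$. Its estimates are $\widehat H=\mathbb E[H|{\sf D}]$ and $\widehat X_{\sf d}=\mathbb E[X_{\sf d}|{\sf D}]$, with mean square errors (MSEs)

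$${\sf mse}(H)=\frac{{\rm mmse}(H|{\sf D})}{NK},\qquad {\sf mse}(X_{\sf d})=\frac{{\rm mmse}(X_{\sf d}|{\sf D})}{KT_{\sf d}}.$$

### B. Scalar Channels

For one channel entry $h$ and one data symbol $x$, consider

$$Y_H=\sqrt{\gamma_H}\,h+W_H,\qquad Y_X=\sqrt{\gamma_X}\,x+W_X,\tag{2}$$

with independent $\mathcal N_{\mathbb C}(0,1)$ noises. The minimum MSE is $1/(1+\gamma_H)$ in the first channel. We denote it by ${\rm mmse}_X(\gamma_X)$ in the second. Both functions are continuous and strictly decreasing.

## IV. Performance Analysis

### A. Parameters of Proposition 1

For each finite system, define the deterministic numbers $\gamma_H,\gamma_X$ by

$$\frac1{1+\gamma_H}={\sf mse}(H),\qquad {\rm mmse}_X(\gamma_X)={\sf mse}(X_{\sf d}).\tag{3}$$

Let $\mathcal M_K(j)$ be ${\sf mse}(H)+{\sf mse}(X_{\sf d})$ in the system with $N+j$ antennas and $T_{\sf t}+j$ pilot slots. By exchangeability of the antennas, it is nonincreasing in $j$. A sequence of systems is *regular* if

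$$\lim_{\eta\downarrow0}\limsup_{K\to\infty}\big[\mathcal M_K(0)-\mathcal M_K(\lfloor\eta K\rfloor)\big]=0.\tag{4}$$

Thus a regular sequence does not sit at a jump of the optimal error.

Fix the positions of $m$ distinct entries $\theta_1,\dots,\theta_m$ of $H$ and $X_{\sf d}$. They may share users, antennas or slots. Let $\mathscr P$ be their joint posterior. We compare the law of $(\theta_1,\dots,\theta_m,\mathscr P)$ in two models: the system (1), and $m$ independent channels (2) with SNRs (3). Let $d_K$ be the Prokhorov distance between these two laws, where $\mathscr P$ itself carries the Prokhorov metric. Let $d_K(j)$ be the same distance for the system enlarged by $j$.

### B. Analytical Results

**Proposition 1 (Decoupling).** *Under the assumptions of Section II:*

*(a) along every regular sequence, $d_K\to0$;*

*(b) along every sequence, $K^{-1}\sum_{j=1}^Kd_K(j)\to0$.*

*Proof:* See Appendices A–D.

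**Example 1** (Symbol Error Rate). For a finite constellation, the error probability of the optimal symbol detector is $1-\mathbb E\max_x\mathscr P(x)$. Along a regular sequence it therefore agrees asymptotically with that of (2). For QPSK,

$${\sf SER}=2\mathcal Q(\sqrt{\gamma_X})-\mathcal Q(\sqrt{\gamma_X})^2+o(1),$$

where $\mathcal Q$ is the Gaussian tail function. The data MSE thus determines the error rate, whatever the quantizer.

To bound the SNRs, put

$$\Lambda=(1+\sqrt\alpha)^2,\qquad \mathcal K(s)=s\,[1-(1+s)\,{\rm mmse}_X(s)].$$

**Proposition 2.** *Along every sequence,*

$$\limsup_{K\to\infty}\gamma_H\le4\Lambda\left[\frac{\beta_{\sf t}\sigma_{\sf t}^2}{\sigma^2}+\frac{2\beta_{\sf d}}{\alpha}\,\mathcal K\!\left(\frac{\Lambda}{\sigma^2}\right)\right].\tag{5}$$

*Here $\mathcal K\equiv0$ for Gaussian data, and $\mathcal K(s)=O(s^4)$ as $s\to0$ for a finite constellation. Along every regular sequence,*

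$$\gamma_X\le\frac{\alpha}{\sigma^2}\,\frac{\gamma_H}{1+\gamma_H}+o(1).\tag{6}$$

*Proof:* See Appendix E for (5) and Appendix D for (6).

## V. Discussions

### A. Accuracy of the Replica Equations

In our normalization, [1, Prop. 1] predicts that $(\gamma_H,\gamma_X)$ tends to a solution $(\tilde q_H,\tilde q_X)$ of

$$\begin{aligned}\tilde q_H&=\beta_{\sf t}\sigma_{\sf t}^2\chi_{\sf t}+\beta_{\sf d}q_X\chi_{\sf d},& q_H&=\tilde q_H/(1+\tilde q_H),\\ \tilde q_X&=\alpha q_H\chi_{\sf d},& q_X&=1-{\rm mmse}_X(\tilde q_X).\end{aligned}\tag{7}$$

Here $\chi_{\sf d}=\sum_b\mathbb E[\Psi_b'(V)^2/\Psi_b(V)]$ with $V\sim\mathcal N(0,q_Hq_X)$. The number $\Psi_b(V)$ is the mass that $\mathcal N(V,\sigma^2+1-q_Hq_X)$ gives to the $b$th bin dilated by $\sqrt2$. The pilot term $\chi_{\sf t}>0$ is analogous.

**Proposition 3.** *Let $r$ be any threshold, and put $\chi_*=\frac{2}{\pi(1+\sigma^2)}e^{-2r^2/(1+\sigma^2)}$. Every solution of (7) satisfies*

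$$1+\tilde q_H\ge\frac{\alpha\beta_{\sf d}\chi_*^2}{1+\alpha\chi_*},\qquad \tilde q_X\ge\alpha q_H\chi_*.$$

*Proof:* See Appendix E.

**Example 2** (Gaussian Data). Fix all parameters except $\beta_{\sf d}$. The predicted channel MSE tends to 0 as $\beta_{\sf d}\to\infty$. By (5), the true MSE is asymptotically at least $(1+4\Lambda\beta_{\sf t}\sigma_{\sf t}^2/\sigma^2)^{-1}$ for every $\beta_{\sf d}$. So (7) fails at every noise level once the block is long enough.

**Example 3** (QPSK and QAM). Take any admissible finite constellation and quantizer, set $\beta_{\sf d}=\sigma^6$, and let $\sigma\to\infty$ after $K\to\infty$. Then

$$\tilde q_H\ge c\sigma^2,\quad \tilde q_X\ge c\sigma^{-2},\qquad\text{whereas}\qquad \gamma_H=O(\sigma^{-2}),\quad\gamma_X=O(\sigma^{-4}).$$

The last bound is for regular sequences. The predicted channel MSE tends to 0, and the true one tends to 1.

The cause is the unitary ambiguity of blind estimation: second-order data statistics identify $HH^H$ but not $H$. Such ambiguities are classical [15], and related Cramér–Rao bounds appear in [16]. We obtain (5) by applying the van Trees argument [17] along the unitary group.

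### B. Structure of the Proof

The proof of Proposition 1 has three stages.

1. Extra antennas and pilots can validate a list of candidate estimates. Under (4), it follows that $o(K^2)$ nats of side information do not change the posterior means (Appendix A).
2. Seen from one slot or one antenna, the remaining uncertainty acts as Gaussian noise (Appendix B).
3. One user changes the resulting model by a finite-rank term in generic directions, plus a term of small operator norm. The first gives a Gaussian likelihood, and the second can be simulated away (Appendix C).

We borrow weak side information and overlap concentration from [18], [19], and Lindeberg interpolation as in [20]. The third stage is related to the conditional central limit theorem of [21] and the leave-one-out analysis of [6]. The additional difficulty here is that removing a user changes the effective mixing matrix of all the others.

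## VI. Conclusion

Along regular sequences, the Bayes-optimal JCD receiver for (1) decouples into scalar AWGN channels. The SNRs of those channels are not, in general, the replica values. We have not proved that the SNRs (3) converge, and we give no rate for $d_K$. These questions, a computable replacement for (7), and unequal large-scale fading are not treated here.

## Appendix A: Stability of the Posterior Means

Let $\omega=(H,X,W)$. The operator norms of $H/\sqrt K$ and $X/\sqrt K$ have bounded moments of every order [22]. We use the resulting uniform integrability to pass between convergence in probability and in mean square. Implications between $o(\cdot)$ statements extend to iterated limits by a diagonal argument.

An array $F(\omega)$ is *stable given* $D$ if $I(F;E|D)=o(K^2)$ implies

$${\rm mmse}(F|D)-{\rm mmse}(F|D,E)=\mathbb E\big\|\mathbb E[F|D,E]-\mathbb E[F|D]\big\|^2=o(K^2).$$

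A *look* at $F$ of strength $s$ is $F_s=\sqrt sF+g$, where $g$ is fresh standard real Gaussian noise. The I-MMSE relation [23] and the chain rule give, for any $D$ and $E$,

$$\begin{aligned}\int_0^h\big[{\rm mmse}(F|D,F_s)-{\rm mmse}(F|D,E,F_s)\big]ds&=2I(F;F_h|D)-2I(F;F_h|D,E)\\&\le2I(F;E|D).\end{aligned}\tag{8}$$

Two coupled copies $\omega,\omega'$ are *close* if $\mathbb E\|\omega-\omega'\|^2=o(K^2)$.

**Lemma 1.** *(a) If $E(\omega)$ is finite-valued with entropy $o(K^2)$, then $\omega$ has a close copy independent of $E$.*

*(b) For close copies, ${\sf D}$ and ${\sf D}'$ differ in $o(K^2)$ entries.*

*(c) Let ${\sf S},{\sf S}'$ come from independent uses of one channel on close copies, with $I(\omega;{\sf S})=o(K^2)$. If $F$ is stable given $({\sf D},{\sf S})$ and $\|F-F'\|=o(K)$, then $\|\mathbb E[F|{\sf D},{\sf S}]-\mathbb E[F'|{\sf D}',{\sf S}']\|=o(K)$.*

*Proof:* (a) By Marton's inequality [24], a law $\mu$ can be coupled to a product law $\nu$ on $n$ coordinates at expected Hamming distance at most $\sqrt{n\,{\rm KL}(\mu\|\nu)/2}$. Apply this to the law of $\omega$ given $E$, whose divergence has mean $\mathcal H(E)$. Then $o(K^2)$ coordinates differ, and bounded fourth moments give closeness.

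(b) We have $\|Y-Y'\|=o(K)$. A real coordinate changes bin only if it moves by more than $\kappa$ or lies within $\kappa$ of a threshold. The latter has probability $O(\kappa)$ because of the noise. The pilots take finitely many values, so only $o(K^2)$ of them change.

(c) By (b) and Fano's inequality, $I(F;{\sf D}',{\sf S}'|{\sf D},{\sf S})\le\mathcal H({\sf D}'|{\sf D})+I(\omega';{\sf S}')=o(K^2)$. The same holds with the copies exchanged. So both posterior means may be conditioned on all four variables, at a cost of $o(K)$. Now apply Jensen's inequality. ∎

**Lemma 2.** *Along a regular sequence, $H$ and $X_{\sf d}$ are stable given ${\sf D}$.*

*Proof:* Let $F$ be either matrix, and let $I(F;E|{\sf D})=o(K^2)$. Let ${\sf D}^\eta$ be the data with $j=\lfloor\eta K\rfloor$ extra antennas and pilot slots. By (4), it suffices to prove, for fixed $\eta$, that

$${\rm mmse}(F|{\sf D}^\eta)\le{\rm mmse}(F|{\sf D},E)+o(K^2).\tag{9}$$

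*A list of candidates.* Project $\mathbb E[F|{\sf D},E]$ onto a ball of radius $CK$ that contains $F$ with probability tending to one, and call the result $B$. Given $(F,{\sf D})$, call a matrix good if its squared distance to $F$ is at most $\mathbb E[\|F-B\|^2|F,{\sf D}]+\kappa K^2$. When $F$ is in the ball, Markov's inequality shows that $B$ is good with conditional probability at least $c\kappa$.

Let ${\rm KL}$ be the divergence of the law of $B$ given $(F,{\sf D})$ from its law given ${\sf D}$. By data processing, a draw from the latter is good with probability at least $\exp[-({\rm KL}+\log2)/(c\kappa)]$. Since $\mathbb E\,{\rm KL}=o(K^2)$, a receiver knowing only ${\sf D}$ can draw $e^{o(K^2)}$ candidates $B_i$ with

$$\mathbb E\min_i\|F-B_i\|^2\le{\rm mmse}(F|{\sf D},E)+o(K^2).$$

*A validation matrix.* Fix a threshold $r$. Let $q(y)$ be $\mathbf 1\{{\rm Re}\,y>r\}$ minus its limiting mean in the relevant phase. Suppose $\|b\|^2/K\to1$ and $\max_l|b_l|=o(\sqrt K)$, and let $\nu$ have i.i.d. pilot or Gaussian entries. Average over the noise and expand in $\nu_l$. Since $\mathbb E\nu_l=\mathbb E\nu_l^2=0$, the central limit theorem gives, uniformly in $l$,

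$$\sqrt K\,\mathbb E\big[q(b^T\nu/\sqrt K+w)\,\bar\nu_l\big]=(c+o(1))\,b_l.\tag{10}$$

Write $c_{\sf t},c_{\sf d}>0$ for the constants in the pilot and Gaussian cases.

Let $X_+$ be the new pilots. Let $Y_1$ and $Y_2$ be the corresponding outputs at the old and new antennas, and $Y_3$ the data outputs at the new antennas. Define

$$\bar H=\frac{\sqrt K}{c_{\sf t}j}\,q(Y_1)X_+^H,\qquad \bar X_{\sf d}=\frac{K}{c_{\sf t}c_{\sf d}j^2}\,X_+q(Y_2)^Hq(Y_3).$$

Each $\|q(Y_i)\|_{\rm op}/\sqrt K$ has bounded moments. Indeed, given the symbols, $q(Y_i)$ is a sum of three matrices:

- the fluctuation due to the noise, which has conditionally independent, bounded, centered entries;
- the fluctuation due to the channel, whose rows are independent centered Lipschitz images of Gaussian vectors;
- the conditional mean, whose entries are $O(K^{-1/2})$ in every moment.

The norm bounds for sub-Gaussian matrices [22] apply to the first two.

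Using (10) once for $\bar H$ and twice for $\bar X_{\sf d}$, we obtain $\|\mathbb E[\bar F|\omega]-F\|=o(K)$. By Lemma 1(b), replacing the new variables by a close copy changes $\bar F$ by $o(K)$.

*Selection.* Condition on $\omega$ and the list. The index and sign maximizing $\pm\langle B_i,\bar F-F\rangle$ have entropy $o(K^2)$. Lemma 1(a) gives a close copy of the new variables independent of them, with validation matrix $\bar F'$. Hence

$$\mathbb E\max_i|\langle B_i,\bar F-F\rangle|\le CK\big(\mathbb E\|\bar F-\bar F'\|+\mathbb E\|\mathbb E[\bar F|\omega]-F\|\big)=o(K^2).$$

The candidate nearest to $\bar F$ therefore achieves (9). ∎

For an entry $\theta=X_{kt}$, let $\omega_0$ be $\omega$ without the symbols and noise of slot $t$. For $\theta=H_{nk}$, let it be $\omega$ without the channel and noise of antenna $n$. Write $\hat\theta=\mathbb E[\theta|{\sf D}]$.

**Lemma 3.** *Along a regular sequence, (a) the pairs $(\theta_i,\hat\theta_i)$ are asymptotically independent, and (b) ${\rm Var}\,\mathbb E[\psi(\theta,\hat\theta)|\omega_0]\to0$ for every bounded Lipschitz $\psi$.*

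*Proof:* We treat data entries, as channel entries are handled identically. Let $\psi_{kt}$ be $\psi(X_{kt},\widehat X_{kt})$ minus its mean.

(a) The signs $(b_k),(c_t)$ maximizing $\sum b_kc_t\psi_{kt}$ have entropy $O(K)$. On a close copy independent of these signs, the sum has mean zero. Lemmas 1(c) and 2 thus give

$$\mathbb E\max_{|b_k|,|c_t|\le1}\sum_{k,t}b_kc_t\psi_{kt}=o(K^2).$$

Now multiply $\psi_{kt}$ by bounded functions of the other pairs. By exchangeability, we may average the expectation over all labelings of the users, antennas and slots involved. Repeated labels contribute $O(1/K)$. Once all labels except $k,t$ are fixed, the other factors have the form $b_kc_t$. So the expectation tends to zero, and induction proves (a).

(b) Let $\mathbb E_t$ integrate out slot $t$. Resampling one slot $t'\ne t$ gives a close copy. Exchangeability of the other slots then yields $\psi_{kt}-\mathbb E_{t'}\psi_{kt}\to0$ in $L^2$. Consequently,

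$$\mathbb E[\psi_{kt}\psi_{kt'}]=\mathbb E(\mathbb E_t\mathbb E_{t'}\psi_{kt})^2+o(1)=\mathbb E(\mathbb E_t\psi_{kt})^2+o(1).$$

The left side tends to zero by (a). ∎

## Appendix B: A Gaussian Model for One Slot or Antenna

Work along a regular sequence. Fix one entry $\theta$ among the $\theta_i$, and a bounded Lipschitz $f:\mathbb C\to\mathbb R$. The slot or antenna omitted from $\omega_0$ produces

$$\tilde y={\sf Q}(Ax+w).$$

In the first case $A=H/\sqrt K$ and $x$ is a data column. In the second, $A=X^T/\sqrt K$ and $x^T$ is a row of $H$. In both, $\theta$ is a coordinate of $x$, and $(x,w)$ is independent of $\omega_0$.

Write ${\sf D}=({\sf D}_0,\tilde y)$ and $\omega_0=(U_1,\dots,U_K,W_0)$, where $U_k$ holds the channel entries and symbols of user $k$. Lemma 1 applies equally to $\omega_0$ and ${\sf D}_0$. Let $a_k$ be the columns of $A$.

Apply a fixed finite-valued map to each $\theta_i\ne\theta$. Let $E_0$ collect the results for entries lying in $x$. For each remaining entry, apply the map to its entire row of $H$ or column of $X_{\sf d}$, and let ${\sf S}_0$ collect the results. Thus $\mathcal H(E_0)=O(1)$ and $\mathcal H({\sf S}_0)=O(K)$.

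A *probe* consists of a fresh copy of $x$, together with $Ax$ and all the vectors $x_ka_k$, observed in independent Gaussian noise of variance $K^{-1/4}$ per real coordinate. Let ${\sf S}$ consist of ${\sf S}_0$, a look of strength $s_K$ at $F=\sqrt K(A,AA^H)$, and $J$ probes. Put

$$\mathcal G=({\sf D}_0,{\sf S}),\quad \widehat A=\mathbb E[A|\mathcal G],\quad\widetilde A=A-\widehat A,\quad C_k={\rm Cov}(a_k|\mathcal G).$$

This construction is symmetric in the users.

**Lemma 4.** *Along a subsequence, $s_K\to0$ and $J\le\sqrt K$ can be chosen so that $I(\omega_0;{\sf S})=o(K^2)$, $F$ is stable given $\mathcal G$, and, for one further probe $P$,*

$$\|\mathbb E[\tilde a_k|\mathcal G,P]\|+\|\mathbb E[\tilde a_k\tilde a_k^T|\mathcal G,P]-C_k\|_1+\|C_k\|\to0\quad\text{in }L^2.\tag{11}$$

*Proof:* The look carries $O(s_KK^2)$ nats, and each probe carries $O(K^{5/4})$.

Put ${\sf m}_K(s)=K^{-2}{\rm mmse}(F|{\sf D}_0,F_s)$. Along a subsequence, it converges at all positive rationals to a monotone function ${\sf m}$. Choose $s_K\to0$ so slowly that ${\sf m}_K(s_K)\to{\sf m}(0+)$. By (8), a further $o(K^2)$ nats cannot bring the normalized error below ${\sf m}_K(s_K+h)-o(1)$, for any fixed $h>0$. Letting $h\downarrow0$ proves stability.

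Let $b=(1,a_k)$ in real coordinates. Let $\varrho_J$ be the conditional mean of $bb^T/\|b\|^2$ when $J$ probes are used. This is a martingale of density matrices. The expected decrease of $-{\rm tr}\,\varrho_J\log\varrho_J$ in one step is the expected quantum relative entropy of $\varrho_{J+1}$ from $\varrho_J$. By the quantum Pinsker inequality [25], it is at least $\frac12\mathbb E\|\varrho_{J+1}-\varrho_J\|_1^2$. The total decrease is $O(\log K)$, so this quantity is $o(1)$ for some $J\le\sqrt K$. Since $\|b\|^2$ converges to a constant, the first two terms of (11) vanish.

Finally, let $\lambda=\|C_k\|_{\rm op}$. Linear estimation along the top eigenvector shows that the mean square of the first term is at least $\mathbb E[\lambda^2|x_k|^2/(\lambda|x_k|^2+K^{-1/4})]$. Hence $\lambda\to0$, and $\|C_k\|^2\le\lambda\,{\rm tr}\,C_k\to0$. ∎

Put $\Gamma=\mathbb E[\widetilde A\widetilde A^H|\mathcal G]$ and $M=[\widehat A\ \ \Gamma^{1/2}]$.

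**Lemma 5.** *There is a vector $u=(x',\xi)$, independent of $(\mathcal G,w)$, such that*

$$\|x-x'\|+\|Ax-Mu\|=o(\sqrt K).$$

*Here $x'$ has the law of $x$, and $\xi$ is an independent standard complex Gaussian vector.*

*Proof:* By Kantorovich duality, it suffices to show that $\mathbb E\Phi_0(x,\widetilde Ax)-\mathbb E\Phi_0(x,\Gamma^{1/2}\xi)=o(K)$, uniformly over $\mathcal G$-measurable $\sqrt K$-Lipschitz functions $\Phi_0$.

Lasry–Lions regularization [26] gives a $\sqrt K$-Lipschitz function $\Phi_1$, within $C\kappa K$ of $\Phi_0$, whose gradient is $1/\kappa$-Lipschitz. Let $\Phi(z)=\mathbb E\Phi_1(z+\sqrt\kappa g)$, so that $|\Phi-\Phi_0|\le C\sqrt\kappa K$. For symmetric $V$ and a unit vector $e$, Gaussian integration by parts and the Gaussian Poincaré inequality give

$$|\partial_e{\rm tr}(V\nabla^2\Phi(z))|=\kappa^{-1}\big|\mathbb E[\partial_e\Phi_1(z+\sqrt\kappa g)(g^TVg-{\rm tr}V)]\big|\le C_\kappa\|V\|.\tag{12}$$

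For $0<\lambda<1$, set $z=(x,\sqrt\lambda\widetilde Ax+\sqrt{1-\lambda}\,\Gamma^{1/2}\xi)$. Let $z_{k,\tau}$ be $z$ with $x_k$ replaced by $\tau x_k$. Put $\nu_k=x_k\tilde a_k$, $V_k=\mathbb E[\nu_k\nu_k^T|\mathcal G,x_k]$ and $\bar V_k=\mathbb E[V_k|\mathcal G]$. Because $\mathbb Ex_k^2=0$, the real covariance of $\Gamma^{1/2}\xi$ is $\sum_k\bar V_k$. Since also $\mathbb Ex_k=0$,

$$2\frac{d}{d\lambda}\mathbb E\Phi(z)=\sum_k\int_0^1\mathbb E\Big[\nu_k^T\Phi_{22}(z_{k,\tau})\nu_k-{\rm tr}(\bar V_k\Phi_{22}(z))+\lambda^{-1/2}\nu_k^T\Phi_{21}(z_{k,\tau})x_ke_k\Big]d\tau,$$

where $\Phi_{21},\Phi_{22}$ are blocks of the Hessian.

For large $K$, the vector $z_{k,\tau}+\sqrt\kappa g$ can be generated from $\mathcal G$, a probe with input $x$, and independent noise. The Hessian of $\Phi_1$ at this vector has operator norm at most $1/\kappa$. Conditioning on the probe and using (11), the last term is $\lambda^{-1/2}o(1)$. The first is $\mathbb E\,{\rm tr}(V_k\Phi_{22}(z_{k,\tau}))+o(1)$.

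By (12) and $\|C_k\|\to0$, we may replace $z_{k,\tau}$ by $z_{k,0}$, average over $x_k$, and then replace $z_{k,0}$ by $z$. The first two terms then cancel up to $o(1)$. Integrate over $\lambda$ and let $\kappa\downarrow0$. ∎

We next control the dependence of $M$ on one user. Let $\mathbb E_k$ integrate out $U_k$. *Degree* means Hermite degree in the Gaussian coordinates plus the number of finite-alphabet coordinates involved.

**Lemma 6.** *For $0<\rho<1$ there is a matrix $L(\omega_0)$, equivariant under user permutations, with $\mathbb E\|L-M\|^2=o(K)$ as $K\to\infty$ and then $\rho\uparrow1$. For each $k$,*

$$L=L_0+ae_k^T+\Delta,$$

*where $L_0$ does not depend on $U_k$, $L_0e_k=\Delta e_k=0$, and all three terms have operator norm at most $C$. Moreover, $\mathbb E\|a\|^2\le\mathbb E\|\hat a_k\|^2$ and*

$$\mathbb E_k[aa^H+\Delta\Delta^H]\preceq\frac{C_\rho}{K}I,\qquad\mathbb E_k[\Delta^H\Delta]\preceq\frac{C_\rho}{K}I.\tag{13}$$

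*The part of $(a,\Delta)$ of degree above $p$ in $U_k$ has mean square at most $C_\rho\rho^{2p}$.*

*Proof:* Since $MM^H=\mathbb E[AA^H|\mathcal G]$, we may set $M$ to zero when $\|M\|_{\rm op}>C$, at negligible cost. For a set $R$ of users, let $\Pi_R$ zero the user columns outside $R$, and put $M_R=\mathbb E[M\Pi_R|U_R,W_0]$.

Let $R$ contain each user independently with probability $\rho$. Let $\mathcal T_\rho$ be the noise operator on $U_1,\dots,U_K$. It applies the Ornstein–Uhlenbeck kernel of correlation $\rho$ to Gaussian coordinates, and resamples each other coordinate with probability $1-\rho$. Define

$$L=\mathcal T_\rho\mathbb E_RM_R,\qquad L_0=\mathcal T_\rho\mathbb E_RM_{R\setminus k}.$$

Thus $L$ is an average of matrices $M'\Pi_R$, over copies with $\mathbb E\|\omega_0-\omega_0'\|^2\le C(1-\rho)K^2$. Lemmas 1(c) and 4 control the changes in $\widehat A$ and $\Gamma$. The Powers–Størmer inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|^2\le\|\Gamma-\Gamma'\|_1$ then gives the approximation.

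Fix $R\not\ni k$ and condition on $(U_R,W_0)$. For $l\notin R$, write $M_{R\cup l}-M_R=a^{(l)}e_l^T+\Delta^{(l)}$. The $\Delta^{(l)}$ are projections of $M\Pi_R$ onto mutually orthogonal spaces of centered functions of $U_l$. By Bessel's inequality, $\sum_l\mathbb E_l\|\Delta^{(l)}e\|^2\le C\|e\|^2$ for every vector $e$, and likewise for the adjoints. By Jensen's inequality, $\sum_l\mathbb E_l|a^{(l)H}e|^2\le C\|e\|^2$.

In each sum the $K-|R|$ terms are equal, by symmetry. Averaging, with $\mathbb E(K-|R\setminus k|)^{-1}\le1/((1-\rho)K)$, proves (13). The bound on $\mathbb E\|a\|^2$ is Jensen's inequality. The tail bound holds because $\mathcal T_\rho$ multiplies degree $p$ by $\rho^p$. ∎

We now define the auxiliary experiment. Split $w=w_0+w_1$ into independent Gaussian halves. For a given matrix $L$, put

$$v=Lu+w_0,\qquad\zeta=(u,v,f(x')),$$

with $f$ applied entrywise. The output $O$ of the experiment $\mathcal O_\epsilon(L)$ consists of:

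- the quantized vector $o={\sf Q}(v+w_1)$;
- the value of each real coordinate of $v+w_1$ lying in a *guard band*, that is, within $\epsilon$ of a threshold;
- an independent number $s$, uniform on $[\epsilon,2\epsilon]$, and a look $\zeta_s$.

Draw $\omega^\circ$ from the law of $\omega_0$ given $\mathcal G$, conditionally independently of everything else. From now on $L=L(\omega^\circ)$, and $U_k$ refers to $\omega^\circ$. Then $(u,w_0,w_1)$ is independent of $(\mathcal G,\omega^\circ)$.

**Lemma 7.** *As $K\to\infty$, then $\rho\uparrow1$, then $\epsilon\downarrow0$,*

$$\mathbb E\big\|\mathbb E[x|{\sf D}]-\mathbb E[x'|\omega^\circ,O]\big\|^2=o(K),\tag{14}$$

$${\rm mmse}(f(x)|{\sf D},{\sf S}_0,E_0)\ge{\rm mmse}(f(x')|\omega^\circ,O)-o(K).\tag{15}$$

*Proof:* Lemmas 5 and 6 give $\|Ax-Lu\|=o(\sqrt K)$. As in Lemma 1, $\mathcal H(o|\tilde y)+\mathcal H(\tilde y|o)=o(K)$, before the limit in $\epsilon$ is taken.

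Apply (8) to $\zeta$ over $s\in[\epsilon,2\epsilon]$. It shows that adding $(\tilde y,E_0)$ to $(\mathcal G,\omega^\circ,O)$ changes the posterior mean of $\zeta$ by $o(\sqrt K)$. Given $(\omega^\circ,O)$, the variable $\mathcal G$ carries no information about $\zeta$. This proves (15), and shows that $\mathbb E[x'|\omega^\circ,O]$ is within $o(\sqrt K)$ of $\mathbb E[x|{\sf D},{\sf S},\omega^\circ,O]$.

Next, the chain rule gives

$$I(x;\omega^\circ,O|{\sf D},{\sf S})\le\mathcal H(o|\tilde y)+\mathcal H(\tilde y|o)+I(x,\zeta;O|\mathcal G,\omega^\circ,o).$$

In the last term, the look contributes $O(\epsilon K)$. Guard-band membership has entropy $O(K\epsilon\log(1/\epsilon))$. Given $v_i$, the density of the position within a half-band, relative to the uniform law, is at most $e^{C\epsilon(1+|v_i|)}$. So the positions contribute $O(\epsilon K)$, and the total is $o(K)$.

By symmetry, the same side channel can be applied independently to every data column, or every row of $H$, except the finitely many in ${\sf S}_0$. Together with ${\sf S}$, these channels reveal $o(K^2)$ nats. Lemma 2 and Jensen's inequality now give (14). ∎

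## Appendix C: One User in the Gaussian Model

Fix $k$, $\epsilon$ and $\rho$. The *base experiment* is $\mathcal O_\epsilon(L_0)$ with $x'_k$ and $f(x'_k)$ deleted from $\zeta$. It does not involve $U_k$. In this experiment, for a given $L_0$, put $\Sigma={\rm Cov}(\zeta|O)$ and $\widetilde\Sigma=\Sigma-\mathbb E[\Sigma|s]$.

**Lemma 8.** *Uniformly over $\|L_0\|_{\rm op}\le C$, we have $\mathbb E[\Sigma|s]\preceq CI$, $\mathbb E\|\Sigma\|^2\le C_\epsilon K$, and*

$$\mathbb E_s\sup_{\|B\|_{\rm op}\le1}\mathbb E\big[|{\rm tr}(B\widetilde\Sigma)|\,\big|\,s\big]=o(K).\tag{16}$$

*Proof:* The first claim follows from ${\rm Cov}(\zeta)\preceq CI$. Let $e(s)=\mathbb E[{\rm tr}\,\Sigma|s]$. The identity $-e'(s)=\mathbb E[\|\Sigma\|^2|s]$ [27] gives the second.

For (16), fix $s$. It suffices to treat $0\preceq B\preceq I$. Add an observation $d\Upsilon_\tau=B^{1/2}\zeta\,d\tau+d\mathcal W_\tau$ for $0\le\tau\le h\le1$, with $\mathcal W$ an independent Brownian motion. We first show that its information density

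$$\iota=\log p(\Upsilon_h|\zeta)-\log p(O,\Upsilon_h)+\log p(O)$$

has variance $O(K)$. This is clear for the first term.

Let $Z$ be $O$ or $(O,\Upsilon_h/\sqrt h)$. It is a coordinatewise function of $G\chi+g$, where $\|G\|_{\rm op}\le C$. The vector $\chi$ consists of independent blocks: the pairs $(x'_l,f(x'_l))$ and the coordinates of $\xi$ and $w_0$. So $Z$ is a degraded version of a look at $\chi$ of bounded strength.

For one block, the maximal correlation with such a look is below one. For a finite block this follows by compactness. For a Lipschitz image of a Gaussian it follows from the Poincaré inequality, since the gradient of a conditional mean is bounded by a constant times the conditional standard deviation. The maximal correlation of independent pairs is the largest of the individual ones [28]. Hence ${\rm Var}\,\psi(Z)\le C\,\mathbb E\,{\rm Var}(\psi(Z)|\chi)$ for every $\psi$. The Efron–Stein inequality, conditionally on $\chi$, now gives

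$${\rm Var}\log p(Z)\le C\sum_i\mathbb E\log^2p(Z_i|Z_{-i}).$$

For a quantizer coordinate, densities are taken with respect to counting measure on the bins plus Lebesgue measure on the bands. All the conditional densities are bounded above. Also, $\mathbb P\{p(Z_i|Z_{-i})\le e^{-t}p_0(Z_i)\}\le e^{-t}$ for any probability density $p_0$. Take $p_0$ constant for quantizer coordinates and Cauchy for the others. The sum is then at most $C(K+\mathbb E\|\zeta\|^2)=O(K)$.

Let $\hat\zeta_\tau=\mathbb E[\zeta|O,\Upsilon_\tau]$ and $Q_\tau=\|B^{1/2}(\zeta-\hat\zeta_\tau)\|^2$. The pointwise I-MMSE formula [29] states that

$$\iota=\frac12\int_0^hQ_\tau\,d\tau+\int_0^h\langle B^{1/2}(\zeta-\hat\zeta_\tau),d\mathcal W_\tau\rangle.$$

Since $\mathbb E\|\hat\zeta_\tau-\hat\zeta_0\|^2\le e(s)-e(s+h)$, we obtain

$$\mathbb E|Q_0-\mathbb EQ_0|\le C\sqrt K/h+C\sqrt{K[e(s)-e(s+h)]}.$$

Now ${\rm tr}(B\Sigma)=\mathbb E[Q_0|O]$ and $\mathbb E_s[e(s)-e(s+h)]\le CKh/\epsilon$. Taking $h=K^{-1/4}$ proves (16). ∎

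Define the real-linear map $\Psi\zeta=(a^Hw_0,\Delta^Hw_0,\Delta u)$, where $w_0=v-L_0u$.

**Lemma 9.** *In the base experiment, $\|\Psi\widetilde\Sigma\Psi^T\|\to0$ in probability.*

*Proof:* Condition on $s$ and on all of $\omega^\circ$ except $U_k$. Then $\Psi$ and $\widetilde\Sigma$ are independent. Primes will denote conditionally independent copies.

First replace $\Psi$ by its part of degree at most $p$, and put $G=\Psi^T\Psi$. By (13), $\mathbb EG\preceq CI/K$. Hypercontractivity bounds the $L^2$ norm of a polynomial of bounded degree by a constant times its $L^1$ norm [30]. Therefore

$$\|\mathbb E\,G\otimes G\|^2=\mathbb E({\rm tr}\,GG')^2\le C_p(\mathbb E\,{\rm tr}\,GG')^2\le C/K^2.$$

Let $\Sigma_R=\widetilde\Sigma\,\mathbf 1\{\|\widetilde\Sigma\|^2\le RK\}$. By Cauchy–Schwarz,

$$\mathbb E\|\Psi\Sigma_R\Psi^T\|^2=\mathbb E\,{\rm tr}(G\Sigma_RG\Sigma_R)\le\frac CK\big(\mathbb E\langle\Sigma_R,\Sigma_R'\rangle^2\big)^{1/2}.$$

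The ratio $\langle\Sigma_R,\Sigma'_R\rangle/K$ is bounded by $R$. To see that it tends to zero, split $\Sigma_R'$ according to whether its eigenvalues exceed $b$ in modulus. The small part contributes $o(1)$ by (16), on average over $s$. The large part has trace norm at most $RK/b$, so it contributes at most $CR/b$ in mean, because $\mathbb E\Sigma\preceq CI$. Let $b\to\infty$. Then remove the truncation at $R$ using $\mathbb E\|\Sigma\|^2\le C_\epsilon K$.

Finally, independence, $\mathbb E\Sigma\preceq CI$ and Lemma 6 show that the degree truncation changes $\Psi\widetilde\Sigma\Psi^T$ by at most $C_\rho\rho^p$ in mean norm. Let $p\to\infty$. ∎

For a real $2\times2$ matrix $\mathbf J\succeq0$, consider the channel $\ell\sim\mathcal N(\mathbf J\theta,\mathbf J)$. Let $\pi_{\mathbf J}$ be the law of $(\theta,\mathbb E[\theta|\ell])$, and put $e_f(\mathbf J)={\rm mmse}(f(\theta)|\ell)$. Both are continuous in $\mathbf J$.

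The posterior mean is the gradient of a strictly convex function of $\ell$, so it determines $\ell$. Hence $\pi_{\mathbf J}$ determines the divergences $\frac12(\theta-\theta')^T\mathbf J(\theta-\theta')$ between inputs. By quarter-turn invariance of the support, these determine $\mathbf J$. So $\mathbf J\mapsto\pi_{\mathbf J}$ is injective.

Let $\Delta=\sum_i\lambda_ib_ic_i^H$ be a singular value decomposition. For $\delta>0$, let $\Delta_1$ keep the terms with $\lambda_i\ge\delta$, and put $L_1=L_0+ae_k^T+\Delta_1$.

**Lemma 10.** *Fix $\delta$, and consider $\mathcal O_\epsilon(L_1)$ without the direct look at $(x'_k,f(x'_k))$. There is a matrix $\mathbf J(\omega^\circ,s)$ with*

$$0\preceq\mathbf J\preceq2\|a\|^2(\sigma^{-2}+\epsilon)I\tag{17}$$

*such that, given $(\omega^\circ,s)$, the joint law of $x'_k$ and its posterior mean is $\pi_{\mathbf J}+o(1)$, and the minimum MSE of $f(x'_k)$ is $e_f(\mathbf J)+o(1)$. Both errors vanish in probability, the first in Prokhorov distance.*

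*Proof:* The rank of $\Delta_1$ is at most $\|\Delta\|^2/\delta^2$, which is tight by (13). Define

$$\Xi=\big(a^Hw_0,\ (\lambda_ib_i^Hw_0,\ \lambda_ic_i^Hu)_{\lambda_i\ge\delta}\big)=\Psi_1\zeta.$$

This is the image of $\Psi\zeta$ under a contraction. By Lemma 9 and a subsequence argument, it suffices to treat deterministic sequences of $(\omega^\circ,s)$ along which the rank is fixed and ${\rm Cov}(\Xi|O)$ tends in probability to a constant matrix $V$ in the base experiment.

*The base posterior of $\Xi$ is Gaussian in the limit.* For a small fixed $\kappa>0$, split the look into independent observations of precisions $sI-\kappa\Psi_1^T\Psi_1$ and $\kappa\Psi_1^T\Psi_1$. The second is $\upsilon=\kappa\Xi+\sqrt\kappa g$. Let $\mathscr Q$ be the posterior of $\Xi$ without it. The full posterior is proportional to

$$e^{\langle\upsilon,z\rangle-\kappa\|z\|^2/2}\,\mathscr Q(dz).$$

By tightness, pass to a limit in law of $(\mathscr Q,\upsilon)$. The tilted covariance is continuous in this pair, so in the limit it equals $V$ almost surely. Given $\mathscr Q$, the vector $\upsilon$ has a positive density. Thus the log-Laplace transform of $e^{-\kappa\|z\|^2/2}\mathscr Q(dz)$ has constant Hessian. The limiting posterior is therefore $\mathcal N(\mu,V)$, with random $\mu$.

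*The likelihood is that of a Gaussian channel.* Given $x'_k=\theta$, the law of $\zeta$ under $L_1$ has density

$$R_\theta=\exp\Big[\frac{2}{\sigma^2}\big(2\langle w_0,a\theta+\Delta_1u\rangle-\|a\theta+\Delta_1u\|^2\big)\Big]$$

relative to the base law, with $w_0=v-L_0u$. The channel from $\zeta$ to $O$ is unchanged. The exponent is a quadratic form in $(\Xi,\theta)$ with bounded coefficients, which we may assume converge.

Since $\mathbb ER_\theta\log R_\theta\le C(|\theta|^2+\|\Delta_1\|^2)$, the densities are uniformly integrable. Hence the likelihoods $\mathbb E[R_\theta|O]$ converge in law, jointly with their prior integrals against functions of at most linear growth. The limits have mean one and equal

$$\mathcal L_\theta=\int R_\theta\,d\mathcal N(\mu,V)=\mathcal L_0\exp\big(\theta^T\ell-\tfrac12\theta^T\mathbf J\theta\big),$$

where $\mathbf J$ is deterministic. The identity $\mathbb E\mathcal L_\theta=1$ for all $\theta\in\mathbb R^2$ forces $\ell\sim\mathcal N(\mathbf J\theta,\mathbf J)$ under input $\theta$.

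Finally, even if all other coordinates of $u$ and the vector $v+w_1$ are revealed, the divergence between inputs $\theta$ and $0$ is at most $\|a\|^2|\theta|^2(\sigma^{-2}+s/2)$. Lower semicontinuity of divergence gives (17). ∎

**Lemma 11.** *Let $\|L'-L''\|\le R$ and $\|L'-L''\|_{\rm op}\le\delta$. Consider experiments with known matrices $L'$ and $L''$. Suppose the band width and look strength of the first each exceed those of the second by at least $\epsilon$. Then the first can simulate the second, jointly with $u$, up to a total variation error that tends to zero with $\delta$, uniformly in $K$.*

*Proof:* Put $B=L''-L'$. Split off an independent look of strength $\epsilon$, use it to form $b=B(u+g/\sqrt\epsilon)$, and do not output it. Then

$$v+b=L''u+(w_0+Bg/\sqrt\epsilon).$$

The noise in parentheses is independent of $u$. By Pinsker's inequality, its law is within $C_\epsilon\|BB^H\|\le C_\epsilon\delta R$ of that of $w_0$. The remaining look at $v$ can be shifted by the known vector $b$.

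Moreover, $\mathbb E\sum_i|b_i|^4\le C_\epsilon\sum_i(BB^H)_{ii}^2\le C_\epsilon\delta^2R^2$. So $\max_i|b_i|\le\epsilon$ with probability tending to one as $\delta\downarrow0$. On this event, a coordinate outside the wider guard bands stays in its bin and outside the narrower bands. All other coordinates are known and can be shifted exactly. ∎

## Appendix D: Proof of Proposition 1

*Part (a).* It suffices to work along subsequences. Assume that the law of $(\theta,\hat\theta)$ converges to $\pi$. Limits are taken in the order $K\to\infty$, $\delta\downarrow0$, $\rho\uparrow1$, $\epsilon\downarrow0$.

Consider $x'_k$ and its posterior mean in $\mathcal O_\epsilon(L)$, and in $\mathcal O_{9\epsilon}(L)$. By Lemma 5, (14), Lemma 3(b) and user symmetry, their conditional law given $\omega^\circ$ tends to $\pi$ in probability in both experiments. In particular, the two minimum MSEs have the same limit.

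The norm $\|L-L_1\|$ is tight, and $\|L-L_1\|_{\rm op}\le\delta$. By Lemma 11, for each value of its look strength, $\mathcal O_{3\epsilon}(L_1)$ can simulate $\mathcal O_\epsilon(L)$ and can be simulated by $\mathcal O_{9\epsilon}(L)$. So the estimator of $\mathcal O_\epsilon(L)$, applied to the simulated output, is asymptotically optimal in $\mathcal O_{3\epsilon}(L_1)$. For a Gaussian prior, clip the estimators at a level that tends to infinity last. By orthogonality, this estimator approaches the posterior mean of $\mathcal O_{3\epsilon}(L_1)$ in $L^2$.

Thus the conditional law given $(\omega^\circ,s)$ tends to $\pi$ in $\mathcal O_{3\epsilon}(L_1)$ as well. Removing the direct look at $(x'_k,f(x'_k))$ loses only $O(\epsilon)$ nats and does not affect the limit. Lemma 10 now gives $\pi_{\mathbf J}\to\pi$ in probability. The matrices $\mathbf J$ lie in a compact set, and $\mathbf J\mapsto\pi_{\mathbf J}$ is continuous and injective. Hence $\mathbf J$ tends to a constant matrix.

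Multiplying a user's channel by ${\sf j}$ and its symbols by $-{\sf j}$ preserves the model and $\widetilde Y$. So $\pi$ is invariant under a quarter turn. By injectivity, the limiting matrix is $2\gamma I$. This is the channel (2) with SNR $\gamma$, and by (3) the corresponding $\gamma_H$ or $\gamma_X$ tends to $\gamma$.

For a data entry, Lemmas 2 and 6 give $\mathbb E\|a\|^2\le\alpha(1-{\sf mse}(H))+o(1)$. Taking expectations in (17) proves (6).

It remains to identify the posterior. Equation (15), user symmetry, Lemma 11 and Lemma 10 give

$$\liminf{\rm mmse}(f(\theta)|{\sf D},{\sf S}_0,E_0)\ge e_f(2\gamma I).$$

In the scalar channel, the posterior mean of $f(\theta)$ is a function $\varphi_f$ of the posterior mean of $\theta$. For any bounded continuous $\varphi$, orthogonality therefore gives

$$\limsup\mathbb E\big|\mathbb E[f(\theta)|{\sf D},{\sf S}_0,E_0]-\varphi(\hat\theta)\big|^2\le\|\varphi-\varphi_f\|_{L^2(\pi)}^2.\tag{18}$$

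The right side can be made arbitrarily small.

Now take bounded Lipschitz functions $f_1,\dots,f_m$. Each is a uniform limit of finite-valued functions, so (18) can be applied to one factor at a time. It shows that $\mathbb E[\prod_if_i(\theta_i)|{\sf D}]$ is approximated in $L^2$ by $\prod_i\varphi_i(\hat\theta_i)$, where $\varphi_i$ is a bounded continuous approximation of $\varphi_{f_i}$. By Lemma 3(a), the pairs $(\theta_i,\hat\theta_i)$ converge jointly to those of independent scalar channels. Products of bounded Lipschitz functions determine weak convergence, and $\mathscr P$ is tight because its mean is the prior. Hence $d_K\to0$.

*Part (b).* Suppose that, along a subsequence, $d_K(j)\ge c$ for at least $cK$ values of $j\le K$. Since $\mathcal M_K$ is monotone with values in $[0,2]$,

$$\frac1K\sum_{j=1}^K\big[\mathcal M_K(j)-\mathcal M_K(j+\lfloor4^{-i}K\rfloor)\big]\le2\cdot4^{-i}.$$

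By Markov's inequality and a union bound, all but $cK/2$ values of $j$ have a bracket at most $4\cdot2^{-i}/c$ for every $i\ge1$. Choose such a $j_K$ with $d_K(j_K)\ge c$, and pass to a subsequence on which $j_K/K$ converges. The enlarged systems form a regular sequence, contradicting (a). ∎

## Appendix E: Proofs of Propositions 2 and 3

*Proof of (5).* Fix $\Lambda'>\Lambda$ and put $s=\Lambda'/\sigma^2$. The event $\mathcal E=\{\|H\|_{\rm op}^2<\Lambda'K\}$ has probability tending to one. On it we may realize the data outputs as

$$Y_{\sf d}=\frac{HV}{\sqrt{sK}}+W',\qquad V=\sqrt sX_{\sf d}+G.$$

Here $G$ has i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries. The columns of $W'$ are conditionally independent Gaussians with covariance $\sigma^2I-HH^H/(sK)$.

Let $\Omega$ run over an orthonormal basis of the skew-Hermitian $K\times K$ matrices, so that $\sum\Omega^2=-KI$. The flow $(H,V)\mapsto(He^{\tau\Omega},e^{-\tau\Omega}V)$ preserves Lebesgue measure, $HV$, $HH^H$, the prior of $H$, and $\mathcal E$. With $X_{\sf t}$ and $Y$ fixed, the derivative of the joint log-density along it is

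$$S_\Omega=\frac{2}{\sigma^2\sqrt K}\langle W_{\sf t},H\Omega X_{\sf t}\rangle-\langle\psi(V),\Omega V\rangle.$$

Here $\psi(v)=2\sqrt s\big(\mathbb E[x|v]-\sqrt s\,v/(1+s)\big)$ is the nonlinear part of the score of an entry of $V$. The linear part drops out because $\langle V,\Omega V\rangle=0$.

For one entry, $\mathbb E\psi(v)=\mathbb E\psi(v)\bar v=0$ and $(1+s)\mathbb E|\psi(v)|^2=4\mathcal K(s)$. Also, $\sum_\Omega\langle\psi(V),\Omega V\rangle^2\le\|\psi(V)V^H\|^2$. The two terms of $S_\Omega$ are uncorrelated, so

$$\sum_\Omega\mathbb ES_\Omega^2\le K^3\big[2\alpha\beta_{\sf t}\sigma_{\sf t}^2/\sigma^2+4\beta_{\sf d}\mathcal K(s)+o(1)\big].$$

Put $\phi_\Omega=\langle\widehat H,H\Omega\rangle\mathbf 1_{\mathcal E}$ and $q=1-{\sf mse}(H)$. Integration by parts along the flow gives

$$\sum_\Omega\mathbb E[\phi_\Omega S_\Omega]=K\,\mathbb E[\langle\widehat H,H\rangle\mathbf 1_{\mathcal E}]=K^3(\alpha q+o(1)).$$

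Replacing $\widehat H$ by $\widehat H-H$ does not change $\phi_\Omega$. Hence

$$\sum_\Omega\mathbb E\phi_\Omega^2\le\Lambda'K^2N\min(q,1-q)\le2\Lambda'K^2Nq(1-q).$$

Apply Cauchy–Schwarz, use $\gamma_H=q/(1-q)$, and let $\Lambda'\downarrow\Lambda$. This proves (5).

For Gaussian data, $\psi=0$. For a finite constellation and fixed $v$, the mean $\mathbb E[x|v]$ is odd in $\sqrt s$. Since $\mathbb Ex^2=0$, it equals $\sqrt s\,v+O(s^{3/2}(1+|v|^3))$. Thus $\mathcal K(s)=O(s^4)$. ∎

*Proof of Proposition 3.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2+1-q_Hq_X)$. Apply Cauchy–Schwarz, and then group the bins above and below $r$:

$$\sum_b\frac{\Psi_b'(V)^2}{\Psi_b(V)}\ge\Big(\sum_b|\Psi_b'(V)|\Big)^2\ge4\varphi(\sqrt2r-V)^2.$$

The mean of $\varphi(\sqrt2r-V)$ is the $\mathcal N(0,1+\sigma^2)$ density at $\sqrt2r$. So Jensen's inequality gives $\chi_{\sf d}\ge\chi_*$, which proves the bound on $\tilde q_X$.

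Linear estimation gives $q_X\ge\tilde q_X/(1+\tilde q_X)\ge\alpha q_H\chi_*/(1+\alpha\chi_*)$. Therefore $\tilde q_H\ge\alpha\beta_{\sf d}\chi_*^2q_H/(1+\alpha\chi_*)$. Since $\chi_{\sf t}>0$, we have $q_H>0$, and dividing by $q_H$ completes the proof. ∎
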